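\documentclass[onecolumn, 11pt]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Quantization Games on Social Networks with Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantization game of Mani, Varshney, and Pentland, networked agents choose vocabularies to represent their own sources and the words of their peers. Those authors showed that on cycle-free networks the Nash equilibria are the profiles in which each agent minimizes the distortion of what she observes, and they left loopy networks open. We settle the loopy case for squared error, assuming that each agent sometimes observes her own source and that strategies are socially stable, so that each link translates words in a fixed way. The equivalence holds on every network once an explicit echo term is added to the observed distortion. Without this term, the answer depends on whether every cycle translates word indices by clamping them to an interval. If so, every Nash equilibrium is a fixed point of the distributed Lloyd-Max algorithm, and the converse holds under a convexity condition on the sources. If not, the two sets are disjoint for generic sources. For weak links and smooth log-concave sources that satisfy a margin condition, the equilibrium and the fixed point exist and are unique, the algorithm converges, and we find the gap between them up to constant factors. With three or more words, they differ for some such sources on every graph that has a cycle.
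\end{abstract}

\bigskip
\emph{``She doubles the last sounds of a speech, and carries back the words she has heard.''} --- Ovid, on Echo, \emph{Metamorphoses}, Book III

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{W}{ords} spoken in a social network often come back to the speaker. A person describes a quantity in her own vocabulary, a listener restates it in his, and after a few retellings she hears it again without recognizing it as hers. Her choice of vocabulary therefore affects the signals that the vocabulary must later represent. Any two people who talk to each other already form such a loop.

Mani, Varshney, and Pentland \cite{ManiVP2013,ManiVP2021} modeled vocabulary choice as a network game among designers of scalar quantizers. An agent's loss is her error about the true signal, although she may only observe a version that others have quantized. Their central result \cite[Thm.~2]{ManiVP2021} is that, without cycles, she can ignore this distinction: a profile is a Nash equilibrium exactly when each quantizer is optimal for its owner's observed signal. As in remote source coding \cite{WolfZ1970}, local data then suffice for design, and a distributed Lloyd-Max algorithm can reach equilibrium. They left the corresponding statement for loopy graphs as an open problem, and reported that the algorithm converged in a loopy numerical example.

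Here we resolve that problem for squared error. Related work on strategic quantization, which goes back to cheap talk \cite{CrawfordS1982}, includes Voronoi languages \cite{JagerMR2011} and the convergence of best responses for log-concave sources \cite{KazikliSGLY2020}, both with one sender and one receiver. Munif et al.\ \cite{MunifCVLB2026} obtain quantizers from a network game that decouples into scalar cheap talk problems. In these games a requantized signal does not return to the agent who designed its code. We know of no earlier extension of the equivalence in \cite{ManiVP2021} to cycles.

Several of our tools are borrowed. The loops through an agent act on her words as a discrete channel, so her equilibrium thresholds take the form known from quantizer design for noisy channels \cite{KurtenbachW1969,FarvardinV1987}. We compute this channel by summing over walks, as in the analysis of Gaussian belief propagation \cite{MalioutovJW2006}. The distinction between fitting a distribution and anticipating one's effect on it, and the use of contraction to analyze repeated fitting, are familiar from performative prediction \cite{PerdomoZMH2020,NarangFDFR2022}. Our genericity argument writes the parameters of a game as a function of its equilibrium, following Harsanyi \cite{Harsanyi1973}.

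As in \cite{ManiVP2021}, we first restrict to socially stable strategies, under which each link translates word indices in a fixed way. We also suppose that each agent sometimes observes her own source. For any graph and any link strengths, we show that the Nash equilibria are the profiles in which each agent minimizes her observed distortion plus an explicit echo term (Theorem~\ref{thm:echo}). This term vanishes on cycle-free networks.

Our main result says when the term can be dropped (Theorem~\ref{thm:main}). Call a network \emph{clamping} if a trip around any cycle preserves an interval of word indices and sends the remaining indices to the nearer end of that interval. Examples are cycle-free networks, networks with a shared vocabulary, and networks with two words per agent. In a clamping network, each Nash equilibrium is a fixed point of the distributed Lloyd-Max algorithm, and the converse holds under a convexity condition on the individual sources. In any other network, for generic sources, no Nash equilibrium is such a fixed point. A second dichotomy covers agents who anticipate their effect on what they observe.

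We then consider dynamics for smooth log-concave sources whose words keep a margin from the listeners' cell boundaries. With weak links, the algorithm converges from any start on any graph, and we find the distance from its limit to the unique Nash equilibrium up to constant factors (Theorem~\ref{thm:weak}). With links of any strength and sufficiently similar sources, it converges locally to a Nash equilibrium of the socially stable game (Proposition~\ref{prop:similar}). Finally, with three or more words, every graph that contains a cycle carries a counterexample to the uncorrected equivalence under the assumptions of \cite{ManiVP2021} (Theorem~\ref{thm:counter}).

\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{ManiVP2021} with lighter notation. There are $N$ agents, each with $M\ge2$ words indexed by $[M]=\{1,\dots,M\}$. Agent $i$ has a physical source with density $p_i$ on $(0,1)$. A stochastic matrix $\mathbf{P}$ gives the probability $P_{ij}$ that her signal comes from agent $j\neq i$ and the probability $P_{ii}$ that it comes from her own source. Throughout, $P_{ii}>0$, and we write
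\[
g_i=P_{ii}p_i,\qquad \kappa=\max_i\,(1-P_{ii})<1 .
\]
The communication graph has an edge $j\to i$ when $j\ne i$ and $P_{ij}>0$. The weight $P_w$ of a directed walk $w$ is the product of the $P_{ij}$ over its edges, and a walk of length zero has weight $1$. The walks of length $n$ that end at a given agent have total weight at most $\kappa^n$, so all sums over walks below converge. Let $\cC_i$ be the set of walks of positive length from $i$ to $i$.

A strategy is a regular quantizer $q_i=(a_i,y_i)$, whose thresholds and words satisfy
\[
0=a_i^0<y_i^1<a_i^1<\dots<a_i^{M-1}<y_i^M<a_i^M=1 .
\]
It maps the cell $\cR_i^k=(a_i^{k-1},a_i^k]$ to the word $y_i^k$. We write $\bq$ for a profile and $\by$ for its vocabularies.

With probability $P_{jj}P_w$, the signal of agent $i$ starts at agent $j$ and follows the walk $w$ from $j$ to $i$. Its true value $X_i$ is then drawn from $p_j$ and observed by $j$. On each edge the sender quantizes her observation, and the receiver observes the resulting word plus independent zero-mean noise. The noise $\eta_{ij}^l$ for word $l$ on edge $j\to i$ may be identically zero. The final observation is $\hat X_i$. For definiteness, observations outside $[0,1]$ are clipped and $0$ is assigned to the first cell. Neither convention is used under Assumption~\ref{ass:stable} below.

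The true and observed losses are
\[
\Delta_i(\bq)=\mathbb{E}_{\bq}\big[(X_i-q_i(\hat X_i))^2\big],\qquad
\hat\Delta_i(\bq)=\mathbb{E}_{\bq}\big[(\hat X_i-q_i(\hat X_i))^2\big].
\]
On a loop, the law of $\hat X_i$ may depend on $q_i$, so minimizing the observed loss has two meanings. An agent may anticipate this dependence, or she may hold the law fixed and choose $q'$ to minimize
\[
L_i(q'\mid\bq)=\mathbb{E}_{\bq}\big[(\hat X_i-q'(\hat X_i))^2\big].
\]
The two meanings agree on cycle-free networks. We treat both.

\begin{definition}
Given strategy sets for the agents, a profile $\bq$ is
\begin{itemize}
\item a \emph{Nash equilibrium}, $\bq\in\cN$, if each $q_i$ minimizes $\Delta_i(\cdot,\bq_{-i})$;
\item a \emph{Lloyd equilibrium}, $\bq\in\cL$, if each $q_i$ minimizes $L_i(\cdot\mid\bq)$;
\item an \emph{anticipating equilibrium}, $\bq\in\cA$, if each $q_i$ minimizes $\hat\Delta_i(\cdot,\bq_{-i})$.
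\end{itemize}
\end{definition}

In the \emph{distributed Lloyd-Max algorithm}, agents take turns replacing $q_i$ by a minimizer of $L_i(\cdot\mid\bq)$. As in \cite[Cor.~2]{ManiVP2021}, each turn is a global minimization, so the fixed points are the Lloyd equilibria.

The equivalence in \cite{ManiVP2021} is stated for socially stable strategies \cite[Eq.~(6)]{ManiVP2021}. We make this property explicit for thresholds as well as words.

\begin{assumption}[Social stability]
\label{ass:stable}
Each agent $i$ has disjoint open intervals $I_i^1,J_i^1,I_i^2,\dots,J_i^{M-1},I_i^M$ in $(0,1)$, listed from left to right and called \emph{windows}, with $(I_i^k+I_i^{k+1})/2\subseteq J_i^k$. The density $p_i$ is continuous and positive on them. Her strategy set is
\[
Q_i=\{q_i: y_i^k\in I_i^k \mbox{ for } k\le M,\ a_i^k\in J_i^k\mbox{ for } k<M\}.
\]
For each edge $j\to i$ there is a \emph{translation map} $\tau_{ij}:[M]\to[M]$ such that $y_j^l+\eta_{ij}^l\in\cR_i^{\tau_{ij}(l)}$ almost surely, for all $l$, all $q_i\in Q_i$, and all $q_j\in Q_j$.
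\end{assumption}

Write $\bQ=\prod_iQ_i$ and $I_i=\prod_kI_i^k$. The windows need not surround the quantizers that agents would use in isolation, and no log-concavity is required. Unless stated otherwise, Assumption~\ref{ass:stable} is in force and the strategy sets are the $Q_i$. In the \emph{unrestricted game}, all regular quantizers are allowed.

Since the noise has mean zero, $y_j^l$ itself lies in $\cR_i^{\tau_{ij}(l)}$. Hence $\tau_{ij}$ is nondecreasing, and so is the composition $\tau_w$ of the translation maps along any walk $w$.

\section{Main Results}
\label{sec:results}

We begin by writing the losses as sums over walks. Let $T$ be the $NM\times NM$ matrix with entry $P_{ij}\one\{\tau_{ij}(l)=k\}$ in row $(i,k)$ and column $(j,l)$ if $j\to i$ is an edge, and with zeros elsewhere. Then $\Gamma=\sum_{n\ge0}T^n=(\mathbf{I}-T)^{-1}$ has entries
\[
\Gamma_{ij}(k,l)=\sum_{w\text{ from }j\text{ to }i}P_w\,\one\{\tau_w(l)=k\}.
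\]
It depends neither on the sources nor on the profile in $\bQ$. Put $u_j^l=\int_{\cR_j^l}g_j(x)\,dx$ and $v_j^l=\int_{\cR_j^l}xg_j(x)\,dx$. Agent $i$ uses word $k$ with probability $\pi_i^k=(\Gamma u)_i^k>0$. Conditioning on the walk gives
\begin{equation}
\label{eq:true}
\Delta_i(\bq)=\sum_{j,l,k}\Gamma_{ij}(k,l)\int_{\cR_j^l}g_j(x)(x-y_i^k)^2\,dx .
\end{equation}
For $q'=(a',z)\in Q_i$, conditioning on the last edge gives
\begin{equation}
\label{eq:obs}
L_i(q'\mid\bq)=\int g_i(x)(x-q'(x))^2\,dx+\sum_{j\to i}P_{ij}\sum_l\pi_j^l\,e_{ij}^l(z),
\end{equation}
where $e_{ij}^l(z)=(y_j^l-z^{\tau_{ij}(l)})^2+\operatorname{var}\eta_{ij}^l$. The loss $\hat\Delta_i(q',\bq_{-i})$ is also given by \eqref{eq:obs}, with $\pi$ evaluated at $(q',\bq_{-i})$.

That the true centroid conditions imply the observed ones is shown in \cite[Cor.~1]{ManiVP2021}. We need both directions.

\begin{lemma}
\label{lem:centroid}
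Let $\bq\in\bQ$ and $m_i^k=\pi_i^ky_i^k$. The equalities $\mathbb{E}[X_i\mid q_i(\hat X_i)=y_i^k]=y_i^k$ hold for all $i,k$ if and only if the equalities $\mathbb{E}[\hat X_i\mid q_i(\hat X_i)=y_i^k]=y_i^k$ hold for all $i,k$, and if and only if
\begin{equation}
\label{eq:centroid}
(\mathbf{I}-T)\,m=v .
\end{equation}
Call such a profile \emph{centroidal}. Every profile in $\cN\cup\cL\cup\cA$ is centroidal.
\end{lemma}
\begin{IEEEproof}
We have $\mathbb{E}[X_i\one\{q_i(\hat X_i)=y_i^k\}]=(\Gamma v)_i^k$. The noise has mean zero and does not affect indices, so $\mathbb{E}[\hat X_i\one\{q_i(\hat X_i)=y_i^k\}]=(v+Tm)_i^k$. The two systems are therefore $m=\Gamma v$ and $m=v+Tm$, and each is equivalent to \eqref{eq:centroid}.

If agent $i$ changes only her words, no index changes anywhere in the network. Each of her losses is then a sum of quadratics in the separate words, with leading coefficients $\pi_i^k$. These are minimized at the true centroids for $\Delta_i$, and at the observed centroids for $L_i$ and $\hat\Delta_i$. Since $I_i$ is open, the last claim follows.
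\end{IEEEproof}

The three equilibrium notions thus differ only through the thresholds. For $k<M$, define
\begin{align*}
b^k(x,z)&=(x-z^k)^2-(x-z^{k+1})^2=(z^{k+1}-z^k)(2x-z^k-z^{k+1}),\\
t_i^k(x,z)&=\sum_{w\in\cC_i}P_w\Big[(x-z^{\tau_w(k)})^2-(x-z^{\tau_w(k+1)})^2\Big],\\
c_i^k(z)&=\sum_{j\to i}P_{ij}\sum_l\big[\Gamma_{ji}(l,k)-\Gamma_{ji}(l,k+1)\big]\,e_{ij}^l(z).
\end{align*}
Here $b^k$ is the immediate cost of naming $x$ by word $k$ instead of word $k+1$. The terms $t_i^k$ and $c_i^k$ are the further true and observed costs incurred when that signal returns.

\begin{lemma}
\label{lem:dev}
Let $\bq\in\bQ$ be centroidal. When $q_i$ is replaced by $q'=(a',z)\in Q_i$, the losses $L_i(\cdot\mid\bq)$, $\Delta_i(\cdot,\bq_{-i})$, and $\hat\Delta_i(\cdot,\bq_{-i})$ change by exactly
\begin{equation}
\label{eq:dev}
\sum_{k}\pi_i^k(z^k-y_i^k)^2+\sum_{k<M}\int_{a_i^k}^{a'^k}g_i(x)\,\psi^k(x,z)\,dx ,
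\end{equation}
with $\psi^k=b^k$, $\psi^k=b^k+t_i^k$, and $\psi^k=b^k+c_i^k$, respectively. At a profile in $\cL$, $\cN$, or $\cA$, the corresponding functions satisfy $\psi^k(a_i^k,y_i)=0$.
\end{lemma}
\begin{IEEEproof}
First change the words from $y_i$ to $z$. By the proof of Lemma~\ref{lem:centroid}, each loss changes by the first sum. Then move the thresholds. Moving $a_i^k$ to $a'^k$ transfers the physical signals between these points from cell $k+1$ to cell $k$, with a negative sign if $a'^k<a_i^k$. The windows are disjoint, so these transfers do not interact.

In \eqref{eq:obs} with $\pi$ fixed, transferring $x$ costs $b^k(x,z)$. In \eqref{eq:true} only the terms with $j=i$ change, and the cost is
\begin{equation}
\label{eq:channel}
\sum_l\big[\Gamma_{ii}(l,k)-\Gamma_{ii}(l,k+1)\big](x-z^l)^2=b^k(x,z)+t_i^k(x,z).
\end{equation}
For $\hat\Delta_i$, each unit of transferred mass also changes $\pi_j^l$ by $\Gamma_{ji}(l,k)-\Gamma_{ji}(l,k+1)$, which adds $c_i^k(z)$ in \eqref{eq:obs}. For the last claim, set $z=y_i$, differentiate in $a'^k$, and use $g_i(a_i^k)>0$.
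\end{IEEEproof}

This gives an equivalence for all networks. Define the \emph{echo-corrected loss}
\[
\tilde L_i(q'\mid\bq)=L_i(q'\mid\bq)+\sum_{k<M}\int_{a_i^k}^{a'^k}g_i(x)\,t_i^k(x,z)\,dx .
\]

\begin{theorem}
\label{thm:echo}
Under Assumption~\ref{ass:stable}, on any communication graph, $\bq\in\bQ$ is a Nash equilibrium if and only if each $q_i$ minimizes $\tilde L_i(\cdot\mid\bq)$ over $Q_i$. At a Nash equilibrium,
\begin{equation}
\label{eq:threshold}
a_i^k=\Lambda_i^k(y_i):=\frac{\sum_l[\Gamma_{ii}(l,k+1)-\Gamma_{ii}(l,k)]\,(y_i^l)^2}{2\sum_l[\Gamma_{ii}(l,k+1)-\Gamma_{ii}(l,k)]\,y_i^l}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The correction vanishes when only words change. By the proof of Lemma~\ref{lem:centroid}, either condition therefore makes $\bq$ centroidal. At a centroidal profile, Lemma~\ref{lem:dev} shows that $\tilde L_i(\cdot\mid\bq)$ and $\Delta_i(\cdot,\bq_{-i})$ differ by a constant on $Q_i$. This proves the equivalence.

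All columns of $\Gamma_{ii}$ have the same sum, so \eqref{eq:channel} is affine in $x$, and for $z=y_i$ its root is \eqref{eq:threshold}. Since every $\tau_w$ is nondecreasing, the denominator is at least $2(y_i^{k+1}-y_i^k)>0$.
\end{IEEEproof}

Social signals almost surely avoid $J_i^k$, since otherwise moving a threshold would change their translation. Thus $g_i$ equals the observed density there. To evaluate $\tilde L_i$, an agent needs only her observed distribution and the fixed $M\times M$ matrix $\Gamma_{ii}$. She need not know the other sources or the origin of any signal.

\subsection{Characterizing the Loops that Preserve Equivalence}

We now ask when the correction is unnecessary.

\begin{definition}
A map $\phi:[M]\to[M]$ is a \emph{clamp} if $\phi(k)=\min\{\max\{k,\alpha\},\beta\}$ for some $\alpha\le\beta$ in $[M]$. The network is \emph{clamping} if $\tau_w$ is a clamp for every simple directed cycle $w$, started from any of its agents. It is \emph{erasing} if, for every edge $j\to i$, every walk from $i$ to $j$ has a constant translation map.
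\end{definition}

Cycle-free networks are erasing, and erasing networks are clamping. With a shared vocabulary in the sense of \cite{ManiVP2021}, all translation maps are the identity, so the network is clamping. For $M=2$, every nondecreasing map is a clamp.

\begin{lemma}
\label{lem:clamp}
(i) A nondecreasing $\phi:[M]\to[M]$ is a clamp if and only if $\phi(k)<\phi(k+1)$ always implies $\phi(k)=k$ and $\phi(k+1)=k+1$.

(ii) If the simple cycles of length at most $n$ give clamps from every starting agent, then so do all closed walks of length at most $n$.
\end{lemma}
\begin{IEEEproof}
(i) Clamps have this property. Conversely, let a nonconstant $\phi$ have it, and let $\alpha$ and $\beta-1$ be the first and last $k$ with $\phi(k)<\phi(k+1)$. Then $\phi=\alpha$ up to $\alpha$ and $\phi=\beta$ from $\beta$ on. Its increments are at most $1$, so it is the identity in between.

(ii) Use induction on length. A closed walk $w$ that is not simple contains a shorter closed walk $w'$ whose removal leaves a shorter closed walk. So $\tau_w=f_2\circ\tau_{w'}\circ f_1$, where $f_1,f_2$ are nondecreasing and both $\tau_{w'}$ and $f_2\circ f_1$ are clamps. Suppose $\tau_w(k)<\tau_w(k+1)$, and put $l=f_1(k)$ and $l'=f_1(k+1)$. Then $\tau_{w'}(l)<\tau_{w'}(l')$, which for a clamp forces $l\le\tau_{w'}(l)$ and $\tau_{w'}(l')\le l'$. Hence
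\[
f_2(f_1(k))\le\tau_w(k)<\tau_w(k+1)\le f_2(f_1(k+1)).
\]
By (i), the outer terms are $k$ and $k+1$. So are the inner terms, and (i) shows that $\tau_w$ is a clamp.
\end{IEEEproof}

Equilibria of different kinds may coincide by accident, so our negative statements concern generic sources. Fix any smooth functions $h_i^k$, compactly supported in $I_i^k$, with $\int h_i^k(x)\,dx=0$ and $\int xh_i^k(x)\,dx=1$. Consider the sources
\[
p_i^\theta=p_i+\sum_k\theta_i^kh_i^k ,
\]
where $\theta$ ranges over a neighborhood of $0$ in $\mathbb{R}^{NM}$ in which they remain positive on the windows. Assumption~\ref{ass:stable} continues to hold with the same translation maps. A statement holds \emph{generically} if it holds for Lebesgue-almost every such $\theta$.

\begin{lemma}
\label{lem:generic}
Let $Z\subset\mathbb{R}^{NM}$ be a Lebesgue null set that does not depend on $\theta$. Generically, no Nash equilibrium has $\by\in Z$.
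\end{lemma}
\begin{IEEEproof}
For every $q_i\in Q_i$, the support of $h_i^k$ lies in $\cR_i^k$. So $u$, $\pi$, and $m$ do not depend on $\theta$, while $v_i^k$ increases by $P_{ii}\theta_i^k$. By \eqref{eq:centroid} and \eqref{eq:threshold}, a Nash equilibrium for the parameter $\theta$ satisfies
\[
\theta_i^k=\Psi_i^k(\by):=\big[(\mathbf{I}-T)m-v\big]_i^k\big/P_{ii},
\]
where the right side is computed from the unperturbed sources, the words $\by$, and the thresholds $\Lambda(\by)$. The map $\Psi$ is continuously differentiable on the open set of $\by\in\prod_iI_i$ for which these thresholds lie in their windows. A continuously differentiable map from an open subset of $\mathbb{R}^{NM}$ to $\mathbb{R}^{NM}$ sends null sets to null sets. The exceptional $\theta$ lie in the image of $Z$.
\end{IEEEproof}

Let $D_i(z)=\int\min_k(x-z^k)^2p_i(x)\,dx$ be the distortion of the vocabulary $z$ for agent $i$ in isolation.

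\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:stable} hold, with strategy sets $Q_i$.
\begin{itemize}
\item[(a)] If the network is clamping, then $\cN\subseteq\cL$. If also $D_i$ is convex on $I_i$ for each agent $i$ on a cycle, then $\cN=\cL$.
\item[(b)] If the network is not clamping, then generically $\cN\cap\cL=\emptyset$.
\item[(c)] If the network is erasing, then $\cN=\cL=\cA$. Otherwise, generically $\cN\cap\cA=\emptyset$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Fix a centroidal profile $\bq$ and an agent $i$. By Lemma~\ref{lem:clamp}, each $\tau_w$ with $w\in\cC_i$ is a clamp, say to $[\alpha_w,\beta_w]$. Its bracket in $t_i^k$ equals $b^k$ if $\alpha_w\le k<\beta_w$ and is zero otherwise. So
\[
t_i^k=\gamma^kb^k,\qquad \gamma^k=\sum_{w\in\cC_i}P_w\one\{\alpha_w\le k<\beta_w\}\ge0 .
\]
For given words $z\in I_i$, the best thresholds in \eqref{eq:dev} are then the midpoints, for both $L_i$ and $\Delta_i$. These lie in the windows. Put
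\[
B^k(z)=\int_{a_i^k}^{(z^k+z^{k+1})/2}g_i(x)\,b^k(x,z)\,dx\le0 .
\]
The least changes in $L_i$ and $\Delta_i$ that are possible with words $z$ are
\begin{align}
F_L(z)&=\sum_k\pi_i^k(z^k-y_i^k)^2+\sum_{k<M}B^k(z),\label{eq:FL}\\
F_N(z)&=\sum_k\pi_i^k(z^k-y_i^k)^2+\sum_{k<M}(1+\gamma^k)B^k(z).\label{eq:FN}
\end{align}
Since $F_N\le F_L$, we get $\cN\subseteq\cL$.

Now let $\bq\in\cL$. If $i$ is on no cycle, then $F_N=F_L\ge0$. Otherwise $D_i$ is convex on $I_i$. The thresholds $a_i^k$ are midpoints by Lemma~\ref{lem:dev}, so $B^k(y_i)=0$. Also,
\[
P_{ii}D_i(z)=\sum_k\int_{\cR_i^k}g_i(x)(x-z^k)^2\,dx+\sum_{k<M}B^k(z).
\]
The first sum is a quadratic in $z$ that lies above the convex function $P_{ii}D_i$ and touches it at $y_i$. Its tangent plane at $y_i$ therefore supports $P_{ii}D_i$. Subtracting this plane gives
\begin{equation}
\label{eq:support}
\sum_ku_i^k(z^k-y_i^k)^2+\sum_{k<M}B^k(z)\ge0\qquad\mbox{for all } z\in I_i .
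\end{equation}
Apply \eqref{eq:support} to the vocabulary that agrees with $z$ on the indices in $[\alpha,\beta]$ and with $y_i$ elsewhere. Each $B^k$ is nonpositive and depends only on words $k$ and $k+1$, so
\begin{equation}
\label{eq:block}
\sum_{k=\alpha}^{\beta}u_i^k(z^k-y_i^k)^2+\sum_{k=\alpha}^{\beta-1}B^k(z)\ge0 .
\end{equation}
Sum \eqref{eq:block} over the intervals $[\alpha_w,\beta_w]$, $w\in\cC_i$, with weights $P_w$, and add \eqref{eq:support}. A clamp fixes exactly the indices in its interval, so the result is
\[
\sum_k\Gamma_{ii}(k,k)\,u_i^k(z^k-y_i^k)^2+\sum_{k<M}(1+\gamma^k)B^k(z)\ge0 .
\]
Since $\pi_i^k=(\Gamma u)_i^k\ge\Gamma_{ii}(k,k)u_i^k$, we obtain $F_N\ge0$. Hence $\bq\in\cN$.

(b) Define the polynomials
\begin{equation}
\label{eq:Phi}
\Phi_i^k(z)=t_i^k\Big(\frac{z^k+z^{k+1}}{2},\,z\Big),\qquad z\in\mathbb{R}^M .
\end{equation}
They do not depend on the sources. By Lemma~\ref{lem:dev}, a profile in $\cN\cap\cL$ has $\Phi_i^k(y_i)=0$ for all $i,k$. By Lemma~\ref{lem:generic}, it suffices to show that some $\Phi_i^k$ is not the zero polynomial.

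Let $w_0\in\cC_i$ give a map that is not a clamp. By Lemma~\ref{lem:clamp}(i), there are $k$ and $l\ne k$ with $\tau_{w_0}(k)\le l<\tau_{w_0}(k+1)$. Take $z^r=\one\{r>l\}$ if $l>k$, and $z^r=\one\{r\le l\}$ if $l<k$. In both cases $z^k=z^{k+1}=0$. Since every $\tau_w$ is nondecreasing, the nonzero terms of $\Phi_i^k(z)$ have a common sign, and
\[
|\Phi_i^k(z)|=\sum_{w\in\cC_i}P_w\one\{\tau_w(k)\le l<\tau_w(k+1)\}\ge P_{w_0}>0 .
\]

(c) In an erasing network, $t_i^k=c_i^k=0$, so Lemmas~\ref{lem:centroid} and \ref{lem:dev} give $\cN=\cL=\cA$. Otherwise there are an edge $j\to i$, a walk from $i$ to $j$, and an index $k$ such that the walk translates $k$ and $k+1$ differently. By monotonicity,
\[
\sum_l l\,\big[\Gamma_{ji}(l,k+1)-\Gamma_{ji}(l,k)\big]=\sum_{w\text{ from }i\text{ to }j}P_w\big[\tau_w(k+1)-\tau_w(k)\big]>0 .
\]
So $\Gamma_{ji}(l,k)\neq\Gamma_{ji}(l,k+1)$ for some $l$. A profile in $\cN\cap\cA$ satisfies
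\[
b^k\big(\Lambda_i^k(y_i),y_i\big)+c_i^k(y_i)=0 .
\]
This equation does not involve the sources. With all other words fixed, it is quadratic in $y_j^l$, with leading coefficient $P_{ij}[\Gamma_{ji}(l,k)-\Gamma_{ji}(l,k+1)]\ne0$. Its solution set is null by Fubini's theorem, and Lemma~\ref{lem:generic} applies.
\end{IEEEproof}

The cycle-free equivalence of \cite{ManiVP2021} corresponds to the case of (c) in which the erasing condition is vacuous. Part (c) also shows that the meaning of minimization matters. On a loopy network with a shared vocabulary, every Nash equilibrium is a Lloyd equilibrium, yet generically none is an anticipating equilibrium. Sec.~\ref{sec:examples} shows that the convexity condition in (a) cannot simply be omitted.

\subsection{Myopic Dynamics: Lloyd-Max Algorithm on Loopy Networks}

Theorems~\ref{thm:echo} and \ref{thm:main} do not assert that equilibria exist. We now prove existence and convergence in two regimes. Let $d_i(q)=\int(x-q(x))^2p_i(x)\,dx$. We use the classical fact that a positive log-concave density on $(0,1)$ has a unique optimal $M$-level quantizer for squared error \cite{Trushkin1982,Kieffer1983}. We denote it by $q_i^\circ$. Its words are centroids and its thresholds are midpoints.

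\begin{assumption}
\label{ass:smooth}
Each $p_i$ is positive, continuously differentiable, and log-concave on $(0,1)$. For each edge $j\to i$ and each $l$, the support of $y_j^{\circ l}+\eta_{ij}^l$ lies in the interior of one cell of $q_i^\circ$.
\end{assumption}

The next computation is of a type that goes back to Fleischer \cite{Fleischer1964}. We include it for completeness.

\begin{lemma}
\label{lem:hessian}
Under Assumption~\ref{ass:smooth}, the Hessian of $d_i$ in thresholds and words is positive definite at $q_i^\circ$.
\end{lemma}
\begin{IEEEproof}
Drop the marks $i$ and $\circ$. Put $\omega^k=p(a^k)(y^{k+1}-y^k)/2>0$ for $0<k<M$, and $\omega^0=\omega^M=0$. Half the second derivative in the direction $(\dot a,\dot y)$ is
\[
\sum_{k=1}^{M-1}\omega^k\big[(\dot a^k-\dot y^k)^2+(\dot a^k-\dot y^{k+1})^2\big]+\sum_{k=1}^M\lambda^k(\dot y^k)^2,
\qquad\lambda^k=\int_{\cR^k}p-\omega^{k-1}-\omega^k .
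\]
Let $\sigma=p'/p$, which is nonincreasing. Integration by parts and the centroid condition give
\[
\lambda^k=\int_{\cR^k}(x-y^k)\big[\sigma(y^k)-\sigma(x)\big]p(x)\,dx+\one\{k=1\}\,y^1p(0+)+\one\{k=M\}(1-y^M)p(1-)\ge0 .
\]
Moreover $\lambda^1>0$, since either $p(0+)>0$ or $\sigma$ is nonconstant on $\cR^1$. If the quadratic form vanishes, then all coordinates of $(\dot a,\dot y)$ are equal and $\dot y^1=0$.
\end{IEEEproof}

Under Assumption~\ref{ass:smooth}, we take the windows to be intervals of a small radius $\varepsilon$ around the words and thresholds of $q_i^\circ$. Then Assumption~\ref{ass:stable} holds, even for radius $2\varepsilon$, and $d_i$ is strongly convex on the closure $\bar Q_i$. Since $D_i$ is the restriction of $d_i$ to midpoint thresholds, it is strongly convex on $I_i$. The convexity condition of Theorem~\ref{thm:main}(a) is thus automatic here, whatever the link strengths.

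We use the norm $\|\bq\|=\max_i\|q_i\|_2$. In the dynamics, agents may update in any order in which each appears infinitely often. A \emph{round} is a period in which every agent updates at least once.

\begin{theorem}
\label{thm:weak}
Fix a graph, sources, and noise laws satisfying Assumption~\ref{ass:smooth}. There is $\kappa_0>0$ such that the following hold in the unrestricted game for every $\mathbf{P}$ on this graph with $\kappa\le\kappa_0$. Implied constants do not depend on $\mathbf{P}$.
\begin{itemize}
\item[(a)] The sets $\cN$, $\cL$, $\cA$ consist of single profiles $\bq^N$, $\bq^L$, $\bq^A$, and these lie in $\bQ$.
\item[(b)] The distributed Lloyd-Max algorithm converges to $\bq^L$ from any profile. If agents instead minimize $\tilde L_i$ over $Q_i$, they converge to $\bq^N$ from any profile in $\bQ$. Within $\bQ$, each round multiplies the error by $O(\kappa)$.
\item[(c)] Let $\varphi_i=\max_k|\Phi_i^k(y_i^L)|$, with $\Phi_i^k$ as in \eqref{eq:Phi}. Then
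\[
\|\bq^L-\bq^N\|\asymp\max_i\varphi_i,\qquad \Delta_i(\bq^L)-\min_{q'}\Delta_i(q',\bq^L_{-i})\asymp\varphi_i^2 .
\]
If the network is clamping, then $\bq^L=\bq^N$. Otherwise $\varphi_i\le\kappa^\ell/(1-\kappa)$, where $\ell$ is the least length of a cycle that fails to give a clamp from some starting agent.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We first reduce to the game on $\bQ$. The function $d_i$ is continuous on the compact closure of the set of regular quantizers, and $q_i^\circ$ is its only minimizer there. So there is $\delta>0$ with $d_i(q')\ge d_i(q_i^\circ)+\delta$ for all $i$ and all $q'\notin Q_i$. Squared errors lie in $[0,1]$, so each of the three losses of agent $i$ is within $\kappa$ of $d_i$, whatever the profile. If $2\kappa<\delta$, every $q'\notin Q_i$ is strictly worse than $q_i^\circ$ for each loss. The unrestricted game then has the same equilibria as the game on $\bQ$.

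The observed law always has a component with positive density on $(0,1)$, so it has an optimal quantizer that is regular \cite{GrafL2000}. The Lloyd-Max algorithm is therefore well defined, and by the preceding paragraph it enters $\bQ$ within one round.

Let $F_i(q',\bq)$ be any of the three losses, or $\tilde L_i(q'\mid\bq)$. By \eqref{eq:true}, \eqref{eq:obs}, and the definition of $\tilde L_i$, it is a polynomial in the words and in integrals of $p_j$, $xp_j$, and $x^2p_j$ between thresholds. Since $\mathbf{P}-\mathbf{I}$ and $\Gamma-\mathbf{I}$ have entries $O(\kappa)$, the difference $F_i(q',\bq)-d_i(q')$ has $C^2$ norm $O(\kappa)$ on $\bar Q_i\times\bar\bQ$. For small $\kappa$, $F_i(\cdot,\bq)$ is thus uniformly strongly convex on $\bar Q_i$. Its minimizer $G_i(\bq)$ is interior because of the gap $\delta$. Differentiating the first-order condition shows that $G=(G_1,\dots,G_N)$ has Lipschitz constant $O(\kappa)$, which we make at most $1/2$.

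So $G$ has exactly one fixed point in $\bar\bQ$, and this point lies in $\bQ$. This proves (a). For $\tilde L_i$, the fixed point is $\bq^N$ by Theorem~\ref{thm:echo}. An update never increases the distance of the profile from the fixed point, and it leaves the updating agent within $O(\kappa)$ times that distance. This proves (b).

For (c), let $G$ be the response map for the true losses. By \eqref{eq:dev}, the gradient of $\Delta_i(\cdot,\bq^L_{-i})$ at $q_i^L$ is zero in the words and equals $g_i(a_i^k)\Phi_i^k(y_i^L)$ in threshold $k$. Its norm is therefore of order $\varphi_i$. The Hessian is bounded above and below, so $\|q_i^L-G_i(\bq^L)\|_2\asymp\varphi_i$, and the gain from the best response is of order $\varphi_i^2$. The contraction property gives
\[
\tfrac12\|\bq^L-\bq^N\|\le\|\bq^L-G(\bq^L)\|\le\tfrac32\|\bq^L-\bq^N\| .
\]
Finally, a closed walk that gives a clamp contributes zero to $\Phi_i^k(y_i^L)$. Any other closed walk contributes at most $P_w$ in absolute value, and has length at least $\ell$ by Lemma~\ref{lem:clamp}(ii). Hence $\varphi_i=0$ in a clamping network, and $\varphi_i\le\sum_{n\ge\ell}\kappa^n$ otherwise.
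\end{IEEEproof}

Links need not be weak if the physical environments are similar.

\begin{proposition}
\label{prop:similar}
Fix any $\mathbf{P}$ with positive diagonal, and suppose that Assumption~\ref{ass:smooth} holds when all sources equal a density $p$. Take sufficiently small windows around its optimal quantizer $q^\circ$. For all continuous sources sufficiently close to $p$ in the supremum norm, $\cN=\cL$ is a single profile in the game on $\bQ$. The distributed Lloyd-Max algorithm on $\bQ$ converges to it from every profile with midpoint thresholds in a neighborhood of $(q^\circ,\dots,q^\circ)$.
\end{proposition}
\begin{IEEEproof}
All translation maps are the identity. The Hessian of $D_i$ depends continuously on $p_i$ in the supremum norm, so $D_i$ remains strongly convex on $I_i$. Theorem~\ref{thm:main}(a) gives $\cN=\cL$.

Minimizers of $L_i$ have midpoint thresholds, so we may work with vocabularies alone. By \eqref{eq:obs}, agent $i$ minimizes the strictly convex function
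\[
z\mapsto P_{ii}D_i(z)+\sum_{j\to i}P_{ij}\sum_k\pi_j^k(\by)(z^k-y_j^k)^2 .
\]
When all sources equal $p$ and all $y_j=y^\circ$, the minimizer is $z=y^\circ$, and $\pi_j^k$ is the $p$-probability of cell $k$ of $q^\circ$. Let $\Pi$ be the diagonal matrix of these probabilities, and let $H$ be half the Hessian of $D_i$ at this point. Then $H\succeq\mu\Pi$ for some $\mu>0$.

By the implicit function theorem, the first-order condition has a locally unique solution $z=G_i(\by)$. This solution and its derivative are continuous in $\by$ and the sources. At the reference point, the derivatives of $\pi_j^k$ are multiplied by $z^k-y_j^k=0$, so the linearized condition is
\[
\big(P_{ii}H+(1-P_{ii})\Pi\big)\dot z=\Pi\sum_{j\to i}P_{ij}\dot y_j .
\]
Write $|x|_\Pi^2=x^\top\Pi x$. Taking the inner product with $\dot z$ gives
\[
|\dot z|_\Pi\le\frac{1-P_{ii}}{1-P_{ii}+\mu P_{ii}}\,\max_j|\dot y_j|_\Pi .
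\]
So for small windows and nearby sources, $G$ has a Lipschitz constant uniformly below $1$ on $\prod_iI_i$, in the norm $\max_j|y_j|_\Pi$. It has at most one fixed point there, and its fixed points there are the Lloyd equilibria. Fix a closed ball around $(y^\circ,\dots,y^\circ)$ inside $\prod_iI_i$. As the sources approach $p$, the image of its center approaches the center, so $G$ maps the ball into itself. Existence and convergence follow as in Theorem~\ref{thm:weak}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Our first example has a specialist, whose words cover a narrow range, among generalists. It shows that the assumptions of \cite{ManiVP2021} do not restore the equivalence. Assumptions~1 and 2 of that paper require log-concave physical, true, and observed densities. Its model keeps noisy words inside $(0,1)$, so we check the observed densities for all profiles with this property. Its Assumption~3 requires an $\epsilon>0$ such that the isolated words are more than $\epsilon$ from neighbors' cell boundaries, best responses move words by less than $\epsilon/2$, and the noise is smaller than $\epsilon/2$.

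\begin{theorem}
\label{thm:counter}
Let $M\ge3$, and take any communication graph with a cycle. There are sources and noise laws satisfying Assumption~\ref{ass:smooth} such that, for every $\mathbf{P}$ on this graph with $\kappa$ small enough, the three assumptions of \cite{ManiVP2021} hold as just described and $\bq^N$, $\bq^L$, $\bq^A$ are pairwise distinct. If all edges have equal weight and $\ell$ is the length of a shortest cycle, then some agent's gain from her best response to $\bq^L$ is of order $\kappa^{2\ell}$.
\end{theorem}
\begin{IEEEproof}
Let agent $1$ lie on a shortest cycle, and put $s=1/(2M^2)$. To begin, give her the uniform source on $[1/M-s,\,1/M+(M-1)s]$, which lies inside $(1/(2M),\,3/(2M))$. Give every agent $j\ne1$ the uniform source on $(0,1)$. The unique optimal quantizers are
\[
y_1^k=\tfrac1M+\big(k-\tfrac32\big)s,\quad a_1^k=\tfrac1M+(k-1)s,\qquad y_j^k=\tfrac{2k-1}{2M},\quad a_j^k=\tfrac kM ,
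\]
where the threshold formulas are for $0<k<M$. No word of either type is a cell boundary of either type. Listing maps by their values, edges out of agent $1$ translate by $(1,2,\dots,2)$, edges into agent $1$ by $(1,M,\dots,M)$, and all other edges by the identity.

Thus every walk in $\cC_1$ translates by $(1,M,\dots,M)$, which is not a clamp, and every walk from $1$ to $j\ne1$ translates by $(1,2,\dots,2)$. Use one noise law for all edges and words. Let $\rho_j$ be the total weight of the walks in $\cC_1$ whose last edge is $j\to1$, and let $\rho=\sum_j\rho_j>0$. Then
\begin{align*}
t_1^1(x,y_1)&=\rho\,\big[(x-y_1^1)^2-(x-y_1^M)^2\big],\\
c_1^1(y_1)&=\sum_{j\to1}\rho_j\big[(y_j^1-y_1^1)^2-(y_j^2-y_1^M)^2\big].
\end{align*}
At the quantizers above, with $x=a_1^1$, the first bracket is $-(M-1)(M-2)s^2<0$ and the second is $(M+1)(M-2)s^2>0$.

Now replace the uniform density on each interval $[x_0,x_1]$ by the density on $(0,1)$ proportional to
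\[
\exp\Big(-\Big(\frac{2x-x_0-x_1}{x_1-x_0}\Big)^{2n}-\frac{x^2}{n}\Big).
\]
It is smooth and positive on $[0,1]$, its logarithm has negative second derivative there, and it converges in $L^1$ to the uniform density as $n\to\infty$. The functions $d_i$ converge uniformly, so by compactness and uniqueness their minimizers converge. Fix $n$ large and then the window radius $\varepsilon$ small, and take a smooth zero-mean noise density supported in $(-\varepsilon,\varepsilon)$. Then Assumption~\ref{ass:smooth} holds and the translation maps are unchanged. Both brackets keep their signs and stay bounded away from zero for all $\bq\in\bQ$ and $x\in J_1^1$.

Let $\kappa$ be small. The true and observed densities of agent $i$ differ from $p_i$ by $O(\kappa)$ in $C^2[0,1]$, uniformly over profiles that keep noisy words in $(0,1)$. They are therefore log-concave. Best responses lie in $Q_i$ by the proof of Theorem~\ref{thm:weak}, so Assumption~3 of \cite{ManiVP2021} holds with $\epsilon=2\varepsilon$.

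By Lemma~\ref{lem:dev}, the quantity $b^1(a_1^1,y_1)$ equals $-t_1^1>0$ at $\bq^N$, equals $0$ at $\bq^L$, and equals $-c_1^1<0$ at $\bq^A$. So the three profiles are distinct. Finally $\varphi_1\asymp\rho$, and $\rho\asymp\kappa^\ell$ for equal edge weights. Theorem~\ref{thm:weak}(c) gives the last claim.
\end{IEEEproof}

For $M\ge3$, the cycle-free graphs are thus the only graphs on which the equivalence always holds, and the exponent in Theorem~\ref{thm:weak}(c) is attained. In the example, the specialist's second word returns to her as her last word, so at the Nash equilibrium she places her first threshold above the midpoint. Confining agents to midpoint thresholds would not make $\bq^L$ a Nash equilibrium: moving $y_1^1$ together with the adjacent midpoint changes $\Delta_1$ at the nonzero rate $g_1(a_1^1)\Phi_1^1(y_1)/2$.

Our second example shows that $\cN\subseteq\cL$ can be strict in a clamping network without convexity. Take two agents with $M=2$, no noise, and $P_{11}=P_{22}=\xi<1$. Let both have the same bounded, continuous, positive density $p$, symmetric about $1/2$. Let $q$ have threshold $1/2$ and the two centroids $y^1<y^2$ as words. Choose $p$ with $(y^2-y^1)p(1/2)>2$, for instance by mixing the uniform density with a tall narrow spike at $1/2$.

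With small windows around $q$, the vocabulary is shared and $(q,q)$ is centroidal. We have $\pi_i^k=1/2$ and $1+\gamma^1=1/(\xi(2-\xi))$. Since
\[
|B^1(z)|\le\xi\|p\|_\infty\Big(\frac{z^1+z^2-1}{2}\Big)^2\le\frac{\xi\|p\|_\infty}{2}\sum_k(z^k-y^k)^2 ,
\]
equation \eqref{eq:FL} shows that $(q,q)\in\cL$ once $\xi\|p\|_\infty\le1$. If instead both words shift by a small amount $\zeta\neq0$, then \eqref{eq:FN} gives
\[
F_N=\zeta^2\Big(1-\frac{(y^2-y^1)\,p(1/2)}{2-\xi}+o(1)\Big)<0 .
\]
So $(q,q)\notin\cN$. Each agent mostly hears her own words repeated, which makes a poor vocabulary optimal for her observed signal.

\section{Conclusion}

For squared error and socially stable strategies, the effect of loops on quantizer design is governed by what a round trip does to word indices. If every round trip clamps them, Nash equilibria are Lloyd equilibria, and the converse holds when the isolated distortions are convex. Any other round trip generically separates the two notions. An echo term computed from one $M\times M$ matrix per agent restores the equivalence in all cases.

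Several questions remain. We have not treated other distortion measures, or noise large enough to carry a word across a threshold. Our existence and convergence results require either weak links or similar sources, with constants that we have not made explicit. The dynamics among strongly linked agents in very different environments, where the translation maps may change as vocabularies evolve, are still to be understood.

\end{document}
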